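# Conditional Distributional Treatment Effects: A Short Proof of Weak Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Luedtke (2026) proved that a cross-fitted estimator of a Hilbert-valued conditional distributional treatment effect is asymptotically Gaussian and asymptotically linear with the efficient influence function. Much of their argument goes into differentiating the estimand and identifying that function. We give a short proof of the whole theorem. Pairing the propensity score of one distribution with the outcome regression of another expresses every increment of the estimand as a single integral, with no remainder. The efficient influence function then follows by taking one limit, and asymptotic linearity from one second-moment bound. Beyond elementary probability, the proof uses only the central limit theorem for i.i.d. Hilbert-valued variables. We also recover local asymptotic minimax optimality and the validity of the associated bootstrap test.

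## 1. Introduction

Doubly robust estimation of mean treatment effects rests on a familiar calculation: the bias of the augmented inverse propensity weighted (AIPW) estimator is a product of two nuisance errors (Robins et al., 1994, 2008; Chernozhukov et al., 2018). Kernel mean embeddings extend the scope of causal inference from means to distributions, both marginally (Muandet et al., 2021; Martinez-Taboada et al., 2023; Luedtke and Chung, 2024) and conditionally on covariates (Park et al., 2021).

However, showing that the resulting influence function is the efficient one takes more work. The estimand must be differentiated in Hilbert norm along every quadratic mean differentiable submodel, including those with unbounded scores or moving supports.

Jain and Luedtke (2026) do this for their smoothed conditional distributional treatment effect (SCoDiTE) $\psi$, on the way to their central result, Theorem 3.1. They transport a differentiability result of Luedtke and Chung (2024) through a reparameterization, compute the adjoint of the derivative, and apply two general theorems from the same paper. The imported result itself needs a Hellinger–Lipschitz bound, a derivative calculation for a dense set of scores, and an extension argument.

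In this work, we replace the derivation of the efficient influence function (EIF) by one identity. If $F_{\pi,\theta}$ is the AIPW summand with propensity $\pi$ and outcome regression $\theta$, then

$$
\psi_Q-\psi_P=\int F_{\pi_Q,\theta_P}\,d(Q-P). \tag{1}
$$

The integrand has the correct propensity under $Q$ and the correct regression under $P$, so it is unbiased under both. App. A compares this argument with earlier ones.

**Our Contributions.**

1. We derive pathwise differentiability and the EIF from (1), for all submodels at once and without differentiating either nuisance.
2. We combine this with the standard cross-fitting argument to prove Theorem 3.1 of Jain and Luedtke (2026) in full. The entire proof is in App. B.
3. We deduce their optimality and testing theorems, using no lemma from their paper or from Luedtke and Chung (2024).

## 2. Preliminaries

### 2.1. Problem Setup

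Let $Z=(X,A,Y)$ take values in $\mathcal X\times\{0,1\}\times\mathcal Y$, with $\mathcal X$ and $\mathcal Y$ Polish. Its law belongs to a model $\mathcal P$ dominated by a $\sigma$-finite measure $\mu$. Write $Pf=\int f\,dP$, a Bochner integral when $f$ is Hilbert-valued, and $L_0^2(P)=\{g\in L^2(P):Pg=0\}$.

A submodel $\{P_\epsilon\}\subset\mathcal P$ is *quadratic mean differentiable* (QMD) at $P$, with score $g\in L^2_0(P)$, if its densities satisfy

$$
(\sqrt{p_\epsilon}-\sqrt p)/\epsilon\to \tfrac12 g\sqrt p\quad\text{in }L^2(\mu)\text{ as }\epsilon\downarrow0 .
$$

We adopt the assumptions of Jain and Luedtke (2026). The model is locally nonparametric: every $g\in L_0^2(P)$ is a score. Strong positivity holds: for a fixed $\eta\in(0,1/2]$, each propensity $\pi_P(x)=P(A=1\mid X=x)$ lies in $[\eta,1-\eta]$ almost surely.

Let $\mathcal H$ be the real separable reproducing kernel Hilbert space of a bounded measurable product kernel on $\mathcal X\times\mathcal Y$. Its feature map $\Lambda_{x,y}$ satisfies $\|\Lambda_{x,y}\|\le\kappa$ for some finite $\kappa$. Unmarked norms and inner products are those of $\mathcal H$. The outcome regressions and the SCoDiTE are

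$$
\theta_{P,a}(x)=\mathbb E_P[\Lambda_{X,Y}\mid A=a,X=x],\qquad \psi_P=P(\theta_{P,1}-\theta_{P,0}).
$$

The nuisances of one distribution will be evaluated under another, as already happens in the definition of the estimator. We therefore fix versions with $\eta\le\pi_P\le1-\eta$ and $\|\theta_{P,a}\|\le\kappa$ everywhere.

### 2.2. From Double Robustness to the EIF

For measurable $\pi:\mathcal X\to[\eta,1-\eta]$ and $\theta=(\theta_0,\theta_1)$ with $\theta_a:\mathcal X\to\mathcal H$, define

$$
w_\pi(z)=\frac{a}{\pi(x)}-\frac{1-a}{1-\pi(x)},\qquad
F_{\pi,\theta}(z)=w_\pi(z)\{\Lambda_{x,y}-\theta_a(x)\}+\theta_1(x)-\theta_0(x).
$$

We abbreviate $F_{\pi_P,\theta_P}$ to $F_P$.

**Lemma 2.1 (Exact increments).** *Identity (1) holds for all $P,Q\in\mathcal P$.*

Neither distribution needs to be absolutely continuous with respect to the other. The proof is in App. B.2.

The parameter $\psi$ is *pathwise differentiable* at $P$ if there is a bounded linear map $\dot\psi_P:L_0^2(P)\to\mathcal H$ such that $(\psi_{P_\epsilon}-\psi_P)/\epsilon\to\dot\psi_P(g)$ in norm along every QMD submodel with score $g$. A function $\phi_P$ is its *EIF* if, for every $h\in\mathcal H$, the function $\langle h,\phi_P(\cdot)\rangle$ is a version of $\dot\psi_P^*(h)$, where $*$ denotes the adjoint. By separability, this determines $\phi_P$ up to a null set.

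**Lemma 2.2 (The EIF).** *At each $P\in\mathcal P$, the parameter $\psi$ is pathwise differentiable. Its EIF is the bounded, mean-zero function $\phi_P=F_P-\psi_P$, and $\dot\psi_P(g)=P(g\phi_P)$.*

The proof, given in App. B.3, sets $Q=P_\epsilon$ in (1) and divides by $\epsilon$. The signed measure converges to $g\,dP$ in total variation. The only part of the integrand that moves is the scalar propensity, so its continuity is all that remains to be checked.

### 2.3. The Cross-Fitted Estimator

Let $Z_1,\dots,Z_n$ be i.i.d. from $P_\star\in\mathcal P$, with empirical law $P_n$. A subscript $\star$ refers to $P_\star$. Split the sample, independently of its values, into folds $\mathcal D_1,\mathcal D_2$ with sizes $n_1,n_2$ and empirical laws $P_n^1,P_n^2$. The original proof treats equal halves, and we allow any split with $n_1/n\to1/2$.

For $r\in\{1,2\}$, put $s=3-r$. Let $\widehat P_n^r\in\mathcal P$ be fitted on $\mathcal D_r$, with nuisances jointly measurable in $\mathcal D_r$ and $x$. Denote the objects attached to it by $\pi_n^r$, $\theta^r_{n,a}$, $\psi_n^r$, $\phi_n^r$ and $F_n^r$. By Lemma 2.2, the plug-in term cancels from the one-step estimator:

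$$
\bar\psi_n:=\frac12\sum_{r=1}^2\big(\psi_n^r+P_n^s\phi_n^r\big)=\frac12\sum_{r=1}^2P_n^sF_n^r. \tag{2}
$$

## 3. Main Results

**Estimation.** The following is Theorem 3.1 of Jain and Luedtke (2026).

**Theorem 3.1 (Weak convergence).** *Suppose that, for $r\in\{1,2\}$ and $a\in\{0,1\}$, there are positive constants $\tau_r,\gamma_{a,r}$ with*

*(i) $\|\pi_n^r-\pi_\star\|_{L^2(P_{\star,X})}=O_p(n^{-\tau_r})$,*

*(ii) $\|\theta^r_{n,a}-\theta_{\star,a}\|_{L^2(P_{\star,X};\mathcal H)}=O_p(n^{-\gamma_{a,r}})$,*

*(iii) $\tau_r+\min\{\gamma_{0,r},\gamma_{1,r}\}>1/2$.*

*Then, with $\phi_\star$ the EIF of $\psi$ at $P_\star$,*

1. *$\bar\psi_n-\psi_\star=P_n\phi_\star+o_p(n^{-1/2})$ in $\mathcal H$;*
2. *$\sqrt n(\bar\psi_n-\psi_\star)\rightsquigarrow\mathbb H$ in $\mathcal H$, where $\mathbb H$ is tight and $\langle\mathbb H,h\rangle\sim\mathcal N(0,P_\star\langle\phi_\star,h\rangle^2)$ for all $h\in\mathcal H$.*

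The proof is in App. B.4. It reuses the two inequalities behind Lemmas 2.1 and 2.2, now to bound a conditional bias and a conditional variance.

We next recover their Theorem 3.2. For each $g\in L_0^2(P_\star)$, fix a QMD submodel with score $g$, and let $P_{n,g}$ be its member at $\epsilon=n^{-1/2}$. A loss $\rho:\mathcal H\to[0,\infty)$ is *subconvex* if its sublevel sets are closed, convex and symmetric. With $I$ ranging over finite sets of scores, put

$$
R_\rho(\tilde\psi)=\sup_I\liminf_{n\to\infty}\max_{g\in I}\mathbb E_{P_{n,g}^n}\,\rho\big(\sqrt n(\tilde\psi_n-\psi_{P_{n,g}})\big).
$$

**Corollary 3.2 (Local asymptotic minimax optimality).** *Assume the conditions of Theorem 3.1. Let $\rho$ be subconvex and almost surely continuous at $\mathbb H$. Suppose that $\rho(\sqrt n(\bar\psi_n-\psi_{P_{n,g}}))$ is asymptotically uniformly integrable under $P^n_{n,g}$ for each $g$. Then every Borel estimator sequence $\tilde\psi$ satisfies*

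$$
R_\rho(\tilde\psi)\ge\mathbb E\rho(\mathbb H)=R_\rho(\bar\psi).
$$

The proof is in App. C. As in the original, the lower bound is an application of the classical minimax theorem.

**Inference.** To test $\psi_\star=\psi_0$, let $\Omega_n$ and $\Omega_\star$ be bounded, self-adjoint, positive-definite operators, the first computed from the data. Set

$$
T_n=n\langle\Omega_n(\bar\psi_n-\psi_0),\bar\psi_n-\psi_0\rangle .
$$

Resample each fold independently with replacement, keeping the fitted nuisances fixed. Let $\Delta_n$ be the resulting change in (2), and put $T_n^*=n\langle\Omega_n\Delta_n,\Delta_n\rangle$. Let $\widehat G_n$ be either the conditional distribution function of $T_n^*$ or its empirical counterpart from $B_n\to\infty$ independent replicates. For $\alpha\in(0,1)$, the critical value is $\widehat q_n=\inf\{t:\widehat G_n(t)\ge1-\alpha\}$.

**Corollary 3.3 (Validity of the bootstrap test).** *Assume the conditions of Theorem 3.1, $P_\star\|\phi_\star\|^2>0$, and $\|\Omega_n-\Omega_\star\|_{\rm op}=o_p(1)$. Then $\Pr(T_n>\widehat q_n)$ tends to $\alpha$ if $\psi_\star=\psi_0$, and to $1$ otherwise.*

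This is their Theorem 3.3. They take the product kernel to be characteristic and the law of $Y$ given $(A,X)$ to be nondegenerate, which forces $P_\star\|\phi_\star\|^2>0$. App. D checks this and proves the corollary.

## 4. Discussion

Double robustness is usually presented as a property of an EIF that has already been derived. For the SCoDiTE, the reverse order is shorter: double robustness follows by conditioning, and it yields both differentiability and the EIF.

The proof of Theorem 3.1 never uses the reproducing property, so $\Lambda$ can be any bounded measurable map into a separable Hilbert space. Conditions (i)–(iii) enter only through the weaker requirement (6) below. If the estimator is defined by the last expression in (2), the fitted regressions need only be square integrable and need not come from a member of $\mathcal P$. Boundedness of $\Lambda$ and strong positivity are used when we pass to the limit in (1), and we do not treat their removal.

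## Impact Statement

This work simplifies the justification of an existing method. A causal reading of its output still depends on the usual identification assumptions.

# Appendix

## A. Extended Related Work

Luedtke and Chung (2024, Lemma 2) establish differentiability by treating a dense set of scores and extending with a Hellinger–Lipschitz bound. Chen et al. (2026) derive scalar pathwise differentiability from Neyman orthogonality. They use the same extension and assume differentiable nuisance paths along a dense class of submodels. Kennedy (2022, Sec. 3.2) describes the route through a von Mises expansion, under regularity conditions. On a general QMD path, that route needs quantitative control of the nuisances to show that the remainder is $o(\epsilon)$. Identity (1) needs no dense class, Lipschitz bound for $\psi$, or remainder estimate, and its right side does not involve $\theta_{P_\epsilon}$.

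The closest idea we know appears in the proof of Proposition 1 of Rotnitzky et al. (2021). Assuming a regular parameter and a variation-independent parameterization, they use the mixed bias property to differentiate in one nuisance at a time. Identity (1) instead moves the whole distribution at once and proves that the derivative exists. It is an immediate consequence of double robustness and may have been noticed before, but we are not aware of its use for this purpose.

The other ingredients are standard. The product formula in Lemma B.1 is classical (Robins et al., 2008; Rotnitzky et al., 2021). Conditioning on the training fold follows Schick (1986) and Chernozhukov et al. (2018). Hilbert-valued versions appear in Martinez-Taboada et al. (2023) and Luedtke and Chung (2024), and App. B.4 condenses that argument. The coupling in App. D is due to Bickel and Freedman (1981).

## B. Derivation of the EIF and Weak Convergence

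This appendix contains the complete proof of Theorem 3.1. We use the following form of the central limit theorem (van der Vaart and Wellner, 1996, Example 1.8.5).

> If $\xi_1,\xi_2,\dots$ are i.i.d. in a separable Hilbert space, with $\mathbb E\xi_1=0$ and $\mathbb E\|\xi_1\|^2<\infty$, then $n^{-1/2}\sum_{i\le n}\xi_i$ converges weakly to a tight Gaussian element whose inner product with any $h$ has law $\mathcal N(0,\mathbb E\langle\xi_1,h\rangle^2)$.

### B.1. Supporting Lemma

Put $C=(1+2\kappa)/\eta^2$.

**Lemma B.1 (Stability and double robustness).** *Let $P\in\mathcal P$, let $\pi$ take values in $[\eta,1-\eta]$, and let $\theta_0,\theta_1\in L^2(P_X;\mathcal H)$. Define the functions $u=|\pi-\pi_P|$ and $v=\sum_{a}\|\theta_a-\theta_{P,a}\|$ of $x$. Then*

$$
\|F_{\pi,\theta}-F_P\|\le C(u+v)\quad\text{pointwise}, \tag{3}
$$

$$
\|PF_{\pi,\theta}-\psi_P\|\le C\,P(uv). \tag{4}
$$

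*Proof.* With $\delta_a=\theta_a-\theta_{P,a}$,

$$
F_{\pi,\theta}=w_\pi(\Lambda-\theta_{P,A})+(\theta_{P,1}-\theta_{P,0})+(\delta_1-\delta_0-w_\pi\delta_A).
$$

We have $|w_\pi|\le\eta^{-1}$ and $|w_\pi-w_{\pi_P}|\le\eta^{-2}u$. Subtracting $F_P$ therefore leaves a vector of norm at most $2\kappa\eta^{-2}u+(1+\eta^{-1})v$. Since $1+\eta^{-1}\le\eta^{-2}$, this gives (3).

Under $P$, the first term in the display has mean zero given $(A,X)$, and the second has mean $\psi_P$. Since $\mathbb E_P[w_{\pi_P}\delta_A\mid X]=\delta_1-\delta_0$, the third has mean $P[(w_{\pi_P}-w_\pi)\delta_A]$. The norm of this is at most $\eta^{-2}P(uv)$, which gives (4). ∎

### B.2. Proof of Lemma 2.1

Apply (4) to $F_{\pi_Q,\theta_P}$ twice. Under $Q$ we have $u=0$, so its mean is $\psi_Q$. Under $P$ we have $v=0$, so its mean is $\psi_P$. Subtracting gives (1). ∎

### B.3. Proof of Lemma 2.2

Let $\{P_\epsilon\}$ be QMD at $P$ with score $g$. By Cauchy–Schwarz, products of $L^2$-convergent families converge in $L^1$. Hence

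$$
\frac{p_\epsilon-p}{\epsilon}=\frac{\sqrt{p_\epsilon}-\sqrt p}{\epsilon}\,(\sqrt{p_\epsilon}+\sqrt p)\longrightarrow gp\quad\text{in }L^1(\mu). \tag{5}
$$

Write $\pi_\epsilon=\pi_{P_\epsilon}$. The function $(\pi_\epsilon-\pi_P)(\pi_\epsilon-A)$ has absolute value at most one. Conditioning on $X$ shows that its mean is $P(\pi_\epsilon-\pi_P)^2$ under $P$ and zero under $P_\epsilon$. Thus

$$
P(\pi_\epsilon-\pi_P)^2\le\|p_\epsilon-p\|_{L^1(\mu)}\to0 .
$$

Put $F_\epsilon=F_{\pi_\epsilon,\theta_P}$. Both $F_\epsilon$ and $F_P$ are bounded in norm by $2\kappa(1+\eta^{-1})$. By (1),

$$
\frac{\psi_{P_\epsilon}-\psi_P}{\epsilon}-P(gF_P)
=\int F_\epsilon\Big(\frac{p_\epsilon-p}{\epsilon}-gp\Big)d\mu+P[g(F_\epsilon-F_P)].
$$

The first term tends to zero in norm by (5). By (3), the second has norm at most $C\|g\|_{L^2(P)}\|\pi_\epsilon-\pi_P\|_{L^2(P)}$, which also tends to zero.

As $Pg=0$, the derivative is $\dot\psi_P(g)=P(gF_P)=P(g\phi_P)$, a bounded linear function of $g$. Finally, $P\phi_P=0$ by (4), so $\langle h,\phi_P\rangle\in L_0^2(P)$ for every $h$. The equality $\langle h,\dot\psi_P(g)\rangle=P[g\langle h,\phi_P\rangle]$ then says that $\dot\psi_P^*(h)=\langle h,\phi_P\rangle$. ∎

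### B.4. Proof of Theorem 3.1

*Statement 1.* Apply Lemma B.1 with $P=P_\star$ and the nuisances fitted on $\mathcal D_r$. Let $U_r,V_r$ be the $L^2(P_\star)$ norms of the resulting $u,v$. Conditions (i)–(iii) give

$$
U_r+V_r=o_p(1),\qquad \sqrt n\,U_rV_r=o_p(1). \tag{6}
$$

Put $d_r=F_n^r-F_\star$. Since $P_n=(n_1P_n^1+n_2P_n^2)/n$, equation (2) yields

$$
\bar\psi_n-\psi_\star-P_n\phi_\star=\Big(\frac12-\frac{n_1}{n}\Big)(P_n^1-P_n^2)\phi_\star+\frac12\sum_{r=1}^2P_n^sd_r. \tag{7}
$$

Independent centered Hilbert-valued variables are orthogonal in mean square. In particular, $\mathbb E\|P_n^s\phi_\star\|^2=P_\star\|\phi_\star\|^2/n_s$, so the first term on the right of (7) is $o_p(n^{-1/2})$.

Given $\mathcal D_r$, the summands of $P_n^sd_r$ are i.i.d. with mean $P_\star d_r=P_\star F_n^r-\psi_\star$. The same orthogonality, followed by (3), (4) and Cauchy–Schwarz, gives

$$
\mathbb E\big[n\|P_n^sd_r\|^2\mid\mathcal D_r\big]
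\le n\|P_\star d_r\|^2+\frac n{n_s}P_\star\|d_r\|^2
\le C^2\Big\{nU_r^2V_r^2+\frac n{n_s}(U_r+V_r)^2\Big\}=:b_n .
$$

By (6), $b_n=o_p(1)$. For each $t>0$, the conditional Markov inequality and bounded convergence give

$$
\Pr(\sqrt n\|P_n^sd_r\|>t)\le\mathbb E\min\{1,b_n/t^2\}\to0 .
$$

Hence (7) is $o_p(n^{-1/2})$.

*Statement 2.* By Lemma 2.2, $\phi_\star$ is bounded and centered. The central limit theorem gives $\sqrt nP_n\phi_\star\rightsquigarrow\mathbb H$, and Statement 1 and Slutsky's lemma finish the proof. ∎

## C. Efficiency

### C.1. Classical Results

We use three facts about the experiments $P_{n,g}^n$.

- *Local asymptotic normality* (van der Vaart, 1998, Lemma 25.14). Under $P_\star^n$, the log likelihood ratio of $P^n_{n,g}$ to $P^n_\star$ is $N_n=\sqrt nP_ng-\frac12P_\star g^2+o_p(1)$.
- *The minimax theorem* (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that $\sqrt n(\psi_{P_{n,g}}-\psi_\star)\to\dot\psi_\star(g)$ for a bounded linear map $\dot\psi_\star$. Suppose also that a tight Gaussian element $\mathbb G$ satisfies $\langle\mathbb G,h\rangle\sim\mathcal N(0,\|\dot\psi_\star^*h\|_{L^2(P_\star)}^2)$ for all $h$. Then $R_\rho(\tilde\psi)\ge\mathbb E\rho(\mathbb G)$ for all Borel estimators and subconvex losses.
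- *Le Cam's third lemma* (ibid., Theorem 3.10.7). If $(S_n,N_n)\rightsquigarrow(S,N)$ under $P_\star^n$ and $\mathbb Ee^N=1$, then the law of $S_n$ under $P^n_{n,g}$ converges weakly to $B\mapsto\mathbb E[1_B(S)e^N]$.

### C.2. Proof of Corollary 3.2

Lemma 2.2 verifies the hypotheses of the minimax theorem with $\mathbb G=\mathbb H$. This proves the inequality.

For the equality, fix $g$ and let $S_n=\sqrt n(\bar\psi_n-\psi_\star)$. Theorem 3.1 and the central limit theorem in $\mathcal H\oplus\mathbb R$ give a jointly Gaussian limit $(\mathbb H,N)$ for $(S_n,N_n)$, with

$$
N\sim\mathcal N(-\tfrac12P_\star g^2,P_\star g^2),\qquad \operatorname{Cov}(\langle\mathbb H,h\rangle,N)=\langle h,\dot\psi_\star(g)\rangle .
$$

Weighting by $e^N$ shifts each $\langle\mathbb H,h\rangle$ by this covariance. Under $P^n_{n,g}$, therefore, $S_n\rightsquigarrow\mathbb H+\dot\psi_\star(g)$, and Lemma 2.2 gives $\sqrt n(\bar\psi_n-\psi_{P_{n,g}})\rightsquigarrow\mathbb H$.

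By continuous mapping and asymptotic uniform integrability, the risk at $g$ converges to $\mathbb E\rho(\mathbb H)$. So does the maximum risk over any finite $I$. ∎

## D. Guarantees for Inference

We first check the claim following Corollary 3.3. If $\phi_\star=0$ almost surely, then $\Lambda_{X,Y}$ is almost surely a function of $(A,X)$, because $w_{\pi_\star}$ never vanishes. A characteristic kernel has an injective feature map, so $Y$ would be degenerate given $(A,X)$.

### D.1. Supporting Lemma

For laws on $\mathcal H$, let $W_2^2(\nu,\nu')$ be the infimum of $\mathbb E\|\xi-\zeta\|^2$ over couplings $\xi\sim\nu$, $\zeta\sim\nu'$. Then $W_2$ is a metric on laws with finite second moment. The empirical law of an i.i.d. sample from such a law converges to it in $W_2$ almost surely (Bickel and Freedman, 1981, Lemmas 8.1 and 8.4).

**Lemma D.1 (Bootstrap coupling).** *Let $\widehat L_n$ be the conditional law of $\sqrt n\Delta_n$, and let $L_n$ be the law of $\frac{\sqrt n}{2}(P_n^1+P_n^2)\phi_\star$. Under the conditions of Theorem 3.1, $W_2(\widehat L_n,L_n)=o_p(1)$, and $L_n$ converges weakly to the law of $\mathbb H$.*

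*Proof.* The last assertion follows from the central limit theorem and the bound on the first term of (7).

Let $\nu$ be the law of $F_\star(Z)$. Let $\widehat\nu_s$ and $\nu_s$ be the empirical laws of $F_n^r(Z_i)$ and $F_\star(Z_i)$ on fold $s$. Matching observations gives $W_2^2(\widehat\nu_s,\nu_s)\le P_n^s\|d_r\|^2$. Given $\mathcal D_r$, the right side has mean at most $C^2(U_r+V_r)^2$, so it is $o_p(1)$ as in App. B.4. Since $W_2(\nu_s,\nu)=o_p(1)$, we obtain $W_2(\widehat\nu_s,\nu)=o_p(1)$.

Now fix the data. Draw independent pairs $(\xi_{s,j},\zeta_{s,j})$, $j\le n_s$, from any coupling of $\widehat\nu_s$ and $\nu$, independently for $s=1,2$. The sum

$$
\sum_{s=1}^2\frac{\sqrt n}{2n_s}\sum_{j=1}^{n_s}(\xi_{s,j}-\mathbb E\xi_{s,j})
$$

has law $\widehat L_n$, and the same sum formed from the $\zeta_{s,j}$ has law $L_n$. Applying orthogonality to their difference and taking the infimum over couplings gives

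$$
W_2^2(\widehat L_n,L_n)\le\sum_{s=1}^2\frac n{4n_s}W_2^2(\widehat\nu_s,\nu)=o_p(1).\qquad∎
$$

### D.2. Proof of Corollary 3.3

Let $G$ be the distribution function of $T=\|\Omega_\star^{1/2}\mathbb H\|^2$. Diagonalizing the covariance of $\Omega_\star^{1/2}\mathbb H$ writes $T$ as a weighted sum of independent $\chi_1^2$ variables. Some weight is positive, because $\Omega_\star$ is injective and $P_\star\|\phi_\star\|^2>0$. Hence $G$ is continuous.

Every subsequence has a further subsequence along which $W_2(\widehat L_n,L_n)$ and $\|\Omega_n-\Omega_\star\|_{\rm op}$ tend to zero almost surely. Along it, for almost every realization of the data, $\sqrt n\Delta_n\rightsquigarrow\mathbb H$ conditionally, and so $T_n^*\rightsquigarrow T$. Convergence to a continuous distribution function is uniform. Therefore

$$
\sup_t|\widehat G_n(t)-G(t)|=o_p(1).
$$

Using $B_n\to\infty$ replicates adds only $O_p(B_n^{-1/2})$ to this error, by the Dvoretzky–Kiefer–Wolfowitz inequality. Since $\widehat G_n(\widehat q_n-)\le1-\alpha\le\widehat G_n(\widehat q_n)$, it follows that $G(\widehat q_n)\to1-\alpha$ in probability. Moreover,

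$$
\{G(T_n)>G(\widehat q_n)\}\subset\{T_n>\widehat q_n\}\subset\{G(T_n)\ge G(\widehat q_n)\}.
$$

If $\psi_\star=\psi_0$, Theorem 3.1 gives $T_n\rightsquigarrow T$. Then $G(T_n)$ converges weakly to the uniform law on $[0,1]$, and both outer events have limiting probability $\alpha$.

Otherwise, $T_n/n$ converges in probability to $\langle\Omega_\star(\psi_\star-\psi_0),\psi_\star-\psi_0\rangle>0$. Then $G(T_n)\to1$ in probability, and the rejection probability tends to one. ∎
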